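\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}_0}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\err}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\emp}{\widehat{\mathcal{L}}_n}
\newcommand{\tell}{\widetilde{\ell}}
\newcommand{\one}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vt}{\bm{t}}
\newcommand{\va}{\bm{a}}
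\newcommand{\vk}{\bm{k}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vtau}{\bm{\tau}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pin}{Pin}
\DeclareMathOperator{\clip}{clip}

\title{Dimension-Free Generalization of Adversarial Training\\ for Neural Networks under $\ell_0$-Bounded Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing distribution-independent guarantees for learning truncated classifiers under $\ell_0$-bounded attacks need a number of samples at least proportional to the input dimension $d$. We show that if the training adversary may change $\Delta$ more coordinates than the test adversary, then $d$ can be replaced by $\min\{d,(d/\Delta)^2\}$. The result covers deep ReLU networks with a truncated first layer, with no bound on the weights or the data, at a cost polynomial in the first-layer width and the depth. Thus, when $\Delta$ is any fixed fraction of $d$, the sample complexity does not depend on $d$. For a fixed architecture, the rate is optimal up to logarithms among all learning rules. The trained network has to be preceded by a filter that changes at most $\Delta$ coordinates. Without it, adversarial training of a network with seven truncated neurons can need order $d^2$ samples. The same upper bound holds for ordinary ReLU networks on a cube, where the filter simply prunes a fixed set of inputs. Truncated linear classifiers need no filter, and they become agnostically learnable in time polynomial in $d$. Our main tool is a geometric argument showing that an $\ell_0$ adversary can reproduce exactly the error made by subsampling the input coordinates.
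\end{abstract}

\section{Introduction}
\label{sec:intro}

A trained classifier can often be made to fail by a small, deliberately chosen change of its input \cite{szegedy}. In an $\ell_0$-bounded attack, the change is small in extent but not in magnitude: the attacker overwrites up to $k$ of the $d$ coordinates with values of its choice. Piecewise linear networks are especially exposed to such attacks \cite{shamir}. One remedy is \emph{truncation}, in which a neuron discards its $k$ largest and $k$ smallest summands. Combined with the removal of some coordinates, truncation is asymptotically optimal for diagonal Gaussian mixtures \cite{filtrun}. Adversarially trained networks with a truncated first layer also perform well in experiments \cite{beliaev}.

How much data does this training need? Delgosha, Hassani and Pedarsani \cite{dhp} gave a distribution-independent answer for a single truncated neuron, with a sample size of order $dk\log(d/k)$. They named truncated networks as a possible further application. Since then, Montasser \cite{montasser} and Hanneke and Shaeiri \cite{hs} have shown that aggregating many adversarially trained models learns any class robustly at the rate given by its ordinary VC dimension. Another line of work lets the learner train against, and compete with, a somewhat stronger adversary than the one it is tested on \cite{apu23,bhatta,apu25}. Its general supervised bounds are also at least linear in the VC dimension. All these guarantees therefore require at least order $d$ samples here. Bounds for networks that avoid counting parameters depend instead on weight norms, or on the stability of the hidden layers \cite{bft,yin,weima}.

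These works treat robustness mainly as a cost for the learner. However, robustness on the training set is also a severe constraint on a network, and one can ask whether this constraint itself produces generalization. We show that it does. The number of coordinates needed to change a decision acts as a margin, although it involves no norm and places no limit on the Lipschitz constant of the network.

\medskip
\noindent\textbf{Summary of Contributions.} Let $\Delta$ be the difference between the training and test budgets, and let $d_\Delta:=\min\{d,(d/\Delta)^2\}$.
\begin{itemize}
\item We bound the robust error of truncated networks with $d_\Delta$ in place of $d$, for every distribution and for arbitrary real weights (Theorem~\ref{thm:trunc}). The network is composed with an input filter determined by its first layer. If the test budget is, say, $99\%$ of the training budget $k$, the bound \emph{decreases} in $k$, and for $k$ proportional to $d$ it is independent of $d$.
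\item We prove the same bound for ordinary ReLU networks on $[-1,1]^d$. Here it is enough to delete at most $\Delta$ input nodes, which can be found in polynomial time (Theorem~\ref{thm:relu}).
\item For the classifier and the training rule of \cite{dhp}, no filter is needed. When $\Delta$ is proportional to $d$, constantly many samples suffice in place of order $d^2$, and training takes polynomial time (Theorem~\ref{thm:linear}).
\item Every learning rule needs order $d_\Delta$ samples, so the slack $\Delta$ is necessary. The filter in Theorem~\ref{thm:trunc} is necessary too (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem Formulation}
\label{sec:form}

Examples $(\vx,y)\in\I^d\times\{\pm1\}$ are drawn from an unknown distribution $\mD$, where $\I$ is $\R$ or $[-1,1]$. An adversary with integer budget $r$ replaces $\vx$ by a point of
\[
\mB(\vx,r):=\{\vx'\in\I^d:\|\vx'-\vx\|_0\le r\}.
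\]
For a classifier $\mC$, let $\tell_r(\mC;\vx,y):=\one{\exists\vx'\in\mB(\vx,r):\mC(\vx')\ne y}$. We write $\err(\mC,r)$ for the mean of this loss under $\mD$, and $\emp(\mC,r)$ for its average over $n$ independent examples.

For $k<d/2$, the truncated inner product $\langle\vw,\vx\rangle_k$ is the sum of the numbers $w_ix_i$ other than the $k$ largest and the $k$ smallest. Our networks have the form
\[
f=g\circ T_W .
\]
Here $W\in\R^{h\times d}$ has rows $W_1,\dots,W_h$. The \emph{head} $g:\R^h\to\{\pm1\}$ is the sign of a ReLU network of fixed architecture, with $L$ layers and $p$ trainable weights and biases. The biases and activations of the first layer are counted as part of $g$. We consider two models.
\begin{itemize}
\item \textbf{Truncated networks} \cite{beliaev}: $\I=\R$ and $T_W(\vx):=(\langle W_a,\vx\rangle_k)_{a\le h}$.
\item \textbf{Ordinary networks}: $\I=[-1,1]$ and $T_W(\vx):=W\vx$.
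\end{itemize}
All $hd+p$ parameters range over $\R$. The truncated linear classifier $\mC^{(k)}_{\vw}(\vx):=\sgn\langle\vw,\vx\rangle_k$ is the simplest truncated network.

\medskip
\noindent\textbf{Overview of Prior Results.} By \cite[Theorem~1]{dhp}, a minimizer of $\emp(\mC^{(k)}_{\vw},k)$ has excess robust error of order at most $\sqrt{(dk\log(d/k)+d\log n)/n}$. By \cite[Theorem~1]{hs}, for every class of VC dimension $v$ and every perturbation model, an improper rule attains excess robust error $\epsilon$ from $O((v+\log(1/\delta))/\epsilon^2)$ examples. Both results compare errors at the same budget.

\medskip
\noindent\textbf{Adversarial Training with Slack.} We use the following $\ell_0$ form of the tolerant learning model of Ashtiani, Pathak and Urner \cite{apu23}.

\begin{definition}[learning with slack]
\label{def:slack}
A rule learns a class $\mathcal H$ at budget $k$ with slack $\Delta\le k$, accuracy $\epsilon$ and confidence $1-\delta$ if, for every $\mD$, its output $\mC$ satisfies with probability at least $1-\delta$
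\[
\err(\mC,k-\Delta)\le\inf_{f\in\mathcal H}\err(f,k)+\epsilon .
\]
\end{definition}

\noindent\textbf{Notation.} Let $[d]:=\{1,\dots,d\}$, $s_+:=\max\{s,0\}$, $\sgn(0):=1$ and $d_0:=d$. The $i$th \emph{column} of $W$ is $\vw_i\in\R^h$. The entries of $\vu$ in increasing order are $u_{(1)},u_{(2)},\dots$. The support function of a compact set $K$ is $\sigma_K(\vxi):=\max_{\vz\in K}\langle\vxi,\vz\rangle$, and sums of sets are Minkowski sums. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

\section{Main Results}
\label{sec:main}

Put $\Lambda:=2hL\log_2(2p\,d_\Delta)$ and
\[
\epsilon_n:=\sqrt{\frac{\Lambda^{C}\,(d_\Delta+p)+C\log(2/\delta)}{n}} .
\]

\begin{thm}[truncated networks]
\label{thm:trunc}
Let $Ch^6\le\Delta\le k<d/2$. For every $W$ there is a Borel map $\Pi_W:\R^d\to\R^d$, with $\|\Pi_W(\vx)-\vx\|_0\le\Delta$ for all $\vx$, such that the following holds. For every $\mD$ and every $r\ge0$, with probability at least $1-\delta$, all truncated networks $f=g\circ T_W$ satisfy
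\begin{equation}
\label{eq:main}
\err(f\circ\Pi_W,\,r)\le\emp(f,\,r+\Delta)+\epsilon_n .
\end{equation}
\end{thm}

Take $r=k-\Delta$ and let $f$ be any minimizer of $\emp(\cdot,k)$. By Hoeffding's inequality for a nearly optimal network, the filtered minimizer meets Definition~\ref{def:slack} with accuracy $O(\epsilon_n)$. The filter plays no part in training, and the benchmark is the best unfiltered network. If $\Delta\ge\gamma d$, then $d_\Delta\le\gamma^{-2}$, and the required sample size has no dependence on $d$, not even a logarithmic one.

\begin{thm}[ordinary networks]
\label{thm:relu}
Let $8h\le\Delta\le d$. From $W$ one can compute in polynomial time a set $I\subset[d]$ with $|I|\le\Delta$ such that the conclusion of Theorem~\ref{thm:trunc} holds for ordinary networks, where $\Pi_W$ sets the coordinates in $I$ to zero.
\end{thm}

In this case $f\circ\Pi_W$ is a network of the original architecture, so the learning rule is proper.

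\begin{thm}[truncated linear classifiers]
\label{thm:linear}
Let $1\le\Delta\le k<d/2$. For every $\mD$, with probability at least $1-\delta$, all $\vw\in\R^d$ satisfy
\[
\err(\mC^{(k)}_{\vw},k-\Delta)\le\emp(\mC^{(k)}_{\vw},k)+C\sqrt{\frac{d_\Delta\log(2d_\Delta)+\log(2/\delta)}{n}} .
\]
If $\Delta\ge\gamma d$ and $\gamma,\epsilon,\delta$ are fixed, then this class can be learned properly with slack $\Delta$ in time polynomial in $d$ and the bit length of the examples.
\end{thm}

For comparison, distribution-independent agnostic learning of halfspaces, which is the case $k=0$, is believed to be intractable \cite{daniely}.

\begin{thm}[lower bounds]
\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le\Delta\le k\le d/4$ and $\epsilon\le1/20$. Any rule, proper or not, that learns the classifiers $\mC^{(k)}_{\vw}$ at budget $k$ with slack $\Delta$, accuracy $\epsilon$ and confidence $3/4$ needs at least $c\,d_\Delta/\epsilon^2$ examples. The same holds for linear classifiers on $[-1,1]^d$.
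\item[(b)] Let $1\le r\le k\le d/20$. For truncated networks with $h=7$ and a head with eight hidden units, there is a distribution with $\min_f\err(f,k)=0$ and the following property. For every sample of size $n\le dr/4$, some network has $\emp(f,k)=0$ and $\err(f,r)\ge1/2$.
\end{enumerate}
\end{thm}

Fix $h$ and a head architecture that can output the sign of its first input. For $k\le d/4$ and $\Delta$ in the range of Theorem~\ref{thm:trunc} or~\ref{thm:relu}, the optimal sample complexity at constant confidence is then
\[
\frac{\min\{d,\ (d/\Delta)^2\}}{\epsilon^2}
\]
up to a power of $\log(2d_\Delta)$. With $k\approx d/20$ and $r\approx k/2$, part (b) shows that the filter lowers the worst-case requirement of adversarial training from at least order $d^2$ to a constant.

The results have two limitations. We do not optimize the power of $\Lambda$, and Theorems~\ref{thm:trunc} and~\ref{thm:relu} improve on parameter counting only when $\Delta$ exceeds $\sqrt d$ by a factor polynomial in $\Lambda$. Also, the filter of Theorem~\ref{thm:trunc} comes from a fixed point argument, and we do not claim that it is efficient.

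We now describe the proof. It rests on the following statement about the first layer alone.

\begin{prop}[Proposition~\ref{prop:sandwich} informal]
Let $S$ be a random set of $\mathrm{poly}(h)\,d_\Delta$ coordinates. From $(x_i)_{i\in S}$ and $\mathrm{poly}(h)\,d_\Delta$ columns of $W$, one can construct a set $Z_S(\vx)\subset\R^h$ such that, with probability at least $3/4$,
\begin{equation}
\label{eq:sandwich}
T_W\big(\Pi_W(\mB(\vx,r))\big)\ \subset\ Z_S(\vx)\ \subset\ T_W\big(\mB(\vx,r+\Delta)\big).
\end{equation}
\end{prop}

The indicator that $g$ errs somewhere on $Z_S(\vx)$ then lies between the test loss and the training loss, and it has few parameters. Placing a simpler loss between two robust losses is a standard step in tolerant learning \cite{bhatta,apu25}, and obtaining the simpler model by sampling goes back to the margin theory of voting \cite{sfbl}. The case $r=0$ is of separate interest: if a network is constant on $\mB(\vx,\Delta)$, its value there can be recovered from $\mathrm{poly}(h)\,d_\Delta$ random coordinates of $\vx$.

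The difficulty is that the inclusions in \eqref{eq:sandwich} must be exact, since a head with unbounded weights can react to any error, however small. There are two obstacles. First, a few coordinates may dominate some direction of $\R^h$, and a sample will miss them. Second, truncation couples the coordinates and makes the effect of each one nonlinear.

\subsection{Absorbing the Sampling Error}

Consider an ordinary network. We allow the adversary to spend its budget fractionally, which makes the set of attainable outputs convex. We then keep only the outputs that remain attainable after \emph{any} $\alpha$ fraction of the coordinates is forced to zero, and call this set the core. The core is cut out by trimmed means, one for each direction. Sampling changes the quantile levels in all directions by a small amount, whatever the scale of the weights. Hence the core of a sample lies between two cores of the whole input with slightly different values of $\alpha$. The filter serves to move the actual output into the core. It switches off a few dominant columns, which can then stand in for any others that are forced to zero.

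\subsection{Handling the Truncation}

Once its two truncation thresholds are known, a truncated neuron is a sum of clipped terms. We therefore form a core for each vector of thresholds, and record also how many terms exceed each threshold. Three further steps are needed. We find thresholds that are consistent with a point of their own core, using the theorems of Helly and Kakutani. We turn a fractional attack into a true one, cancelling the rounding error exactly with a few reserved coordinates. Finally, we place a few other coordinates exactly at each threshold, so that these corrections cannot move the thresholds.

\section{Formal Analysis}
\label{sec:formal}

Throughout this section, $S$ is a uniformly random subset of $[d]$ of size
\[
m:=\min\big\{d,\ \lceil(2h)^{C_0}(d/\Delta)^2\rceil\big\},
\]
where $C_0$ is a sufficiently large universal constant. We use the following \emph{sampling theorem}. Suppose that a family of subsets of a finite set $\Omega$ has VC dimension at most $v$, with $v\ge1$. Then a uniformly random subset of size at least $\min\{|\Omega|,Cv/\alpha^2\}$ preserves the densities of all its members to within $\alpha$, with probability at least $3/4$. See \cite[Section~3]{bbl}, and \cite[Theorem~4]{hoeffding} for the passage to sampling without replacement.

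\subsection{The Core of the Attainable Set}
\label{sec:core}

Fix $W$ and a set $D\subset[d]$. Suppose that each $\vu\in\R^h$ is assigned a nonempty compact convex set $\Phi(\vu)\subset\R^{q-1}$. For $\vx\in\I^d$ and $i\in[d]$, define
\[
G_i:=\{(\vv,e):\ \vv\in\Phi(s\vw_i)\text{ and }0\le e\le\one{s=x_i}\text{ for some }s\in\I\},\qquad K_i:=\conv G_i .
\]
The \emph{flag} $e$ gives credit for leaving coordinate $i$ unchanged. In both of our applications $G_i$ is compact. It contains $O:=\Phi(\bm0)\times\{0\}$.

For nonempty $F\subset[d]$, let $\nu_F(\vxi,s)$ be the fraction of $i\in F$ for which
\begin{equation}
\label{eq:range1}
\sigma_{K_i}(\vxi)-\sigma_O(\vxi)>s .
\end{equation}
The \emph{core}, and its part of cost at most $\rho$, are
\begin{align}
\mK(\vx,F,\alpha)&:=\Big\{\vz\in\R^q:\ \langle\vxi,\vz\rangle\le\sigma_O(\vxi)+\int_0^\infty\big(\nu_F(\vxi,s)-\alpha\big)_+\,ds\ \text{ for all }\vxi\Big\},\label{eq:core}\\
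\mR(\vx,F,\alpha,\rho)&:=\big\{|D|\,\vv:\ (\vv,e)\in\mK(\vx,F,\alpha),\ |D|(1-e)\le\rho\big\}.\nonumber
\end{align}
These sets are relatives of the depth-trimmed regions of multivariate statistics \cite{km}. They depend on $\vx$ and $W$ only through $(x_i,\vw_i)_{i\in F}$, and they shrink as $\alpha$ grows. The next lemma is proved in Appendix~\ref{app:core}.

\begin{lem}
\label{lem:core}
In (a) and (b), let $\alpha=j/|D|$ for an integer $0\le j\le|D|$.
\begin{enumerate}
\item[(a)] We have $\vv\in\mR(\vx,D,\alpha,\rho)$ if and only if, for every $J\subset D$ with $|J|\le j$, there are $(\vv_i,e_i)\in K_i$, $i\in D$, such that
\begin{equation}
\label{eq:decomp}
(\vv_i,e_i)\in O\text{ for }i\in J,\qquad\sum_{i\in D}\vv_i=\vv,\qquad\sum_{i\in D}(1-e_i)\le\rho .
\end{equation}
One may require in addition that $(\vv_i,e_i)\in G_i$ outside a set $X\subset D\setminus J$ of size at most $q$.
\item[(b)] If $\vx'\in\mB(\vx,r)$, then $\mR(\vx',D,\alpha,\rho)\subset\mR(\vx,D,\alpha,\rho+r)$.
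\item[(c)] If $|\nu_F-\nu_{F'}|\le\beta$ everywhere, then $\mR(\vx,F,\alpha+\beta,\rho)\subset\mR(\vx,F',\alpha,\rho)$ for all $\alpha\ge0$.
\end{enumerate}
\end{lem}

\subsection{The Construction for Ordinary Networks}
\label{sec:ordinary}

Take $\Phi(\vu)=\{\vu\}$, $q=h+1$ and $D=[d]$. Set
\[
\kappa:=\lfloor\Delta/(8h)\rfloor\ge1,\qquad\alpha:=\kappa/d,\qquad\rho_0:=4\kappa h+2\kappa,
\]
so that $\rho_0+q\le8\kappa h\le\Delta$.

Every finite set of vectors in $\R^h$ has a subset of at most $h$ vectors that represents all of them with coefficients in $[-2,2]$. Such an \emph{approximate barycentric spanner} can be found in polynomial time \cite{ak}. Choose a spanner of the columns of $W$, remove it, and repeat, for $4\kappa$ rounds in total. A spanner is empty if no nonzero column remains. Let $I$ be the set of all chosen indices, so $|I|\le4\kappa h\le\Delta$. Let $\Pi_W$ set these coordinates to zero, and put
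\[
Z_S(\vx):=\mR(\vx,S,\alpha,\rho_0+r).
\]

\begin{lem}
\label{lem:prune}
For every $\vx$ and $\rho$, we have $W\Pi_W(\vx)\in\mR(\vx,D,2\alpha,\rho_0)$ and $\mR(\vx,D,0,\rho)\subset T_W(\mB(\vx,\rho+q))$.
\end{lem}

The proof is in Appendix~\ref{app:core}.

\subsection{The Construction for Truncated Networks}
\label{sec:truncated}

A row with at most $k$ nonzero entries has output zero on all inputs \cite[Lemma~5]{dhp}. Replacing it by the all-ones row, and setting its outgoing weights to zero, leaves $f$ unchanged. So we assume that every row of $W$ has more than $k$ nonzero entries.

\medskip
\noindent\textbf{Thresholds.} Let $B:=[h]\times\{1,2\}$, and define $\vk\in\R^B$ by $k_{a1}:=d-k$ and $k_{a2}:=k$. For $\vu\in\R^h$ and $b=(a,j)\in B$, write $u_b:=u_a$. In particular, $w_{i,b}$ is the weight of coordinate $i$ in the neuron to which $b$ belongs. For $\vt\in\R^B$, define
\begin{align*}
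\phi_{\vt}(\vu)_a&:=(u_a-t_{a1})_+-(u_a-t_{a2})_+-(-t_{a1})_++(-t_{a2})_+,\\
o(\vt)_a&:=(d-k)t_{a1}-kt_{a2}+d\,(-t_{a1})_+-d\,(-t_{a2})_+,\\
\chi_{\vt}(\vu)&:=\{\vc\in[0,1]^B:\ c_b=1\text{ if }u_b>t_b,\ \ c_b=0\text{ if }u_b<t_b\}.
\end{align*}
If $\#\{i:u_i>t\}\le j\le\#\{i:u_i\ge t\}$, then the $j$ largest of the numbers $u_1,\dots,u_d$ add up to $jt+\sum_i(u_i-t)_+$. A truncated sum is the difference of two such sums. Therefore, whenever
\begin{equation}
\label{eq:valid}
\#\{i:w_{i,b}x_i>t_b\}\le k_b\le\#\{i:w_{i,b}x_i\ge t_b\}\qquad\text{for all }b\in B,
\end{equation}
we have
\begin{equation}
\label{eq:additive}
T_W(\vx)=o(\vt)+\sum_{i=1}^d\phi_{\vt}(x_i\vw_i).
\end{equation}

We apply Section~\ref{sec:core} with $\Phi(\vu)=\{\phi_{\vt}(\vu)\}\times\chi_{\vt}(\vu)$ and $q=3h+1$, and write $\mR_{\vt}$ for the resulting sets. The map $s\mapsto\phi_{\vt}(s\vw_i)$ is continuous and piecewise affine, with breakpoints among the numbers $t_b/w_{i,b}$ for which $w_{i,b}\neq0$. Both this map and $\chi_{\vt}(s\vw_i)$ are constant beyond the extreme ones among these numbers. Hence $G_i$ is compact, and
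\[
\Gamma_i(\vt):=\{\phi_{\vt}(s\vw_i):s\in\R\}
\]
is a bounded polygonal path through $\bm0$ with at most $2h$ edges.

Set
\[
N:=4h^3q,\qquad M:=2(N+q),\qquad\kappa:=\lfloor\Delta/(6q)\rfloor,\qquad\rho_0:=5\kappa q .
\]
The assumption $\Delta\ge Ch^6$ gives $\kappa\ge2hM\ge4N+4q$. Since $q\ge4$, it follows that
\begin{equation}
\label{eq:budget}
\rho_0+q+2hM\le5\kappa q+2\kappa<\Delta\le k .
\end{equation}

\noindent\textbf{Pins.} Choose disjoint sets $P_b\subset[d]$, $b\in B$, each of size $M$, with $w_{i,b}\ne0$ for $i\in P_b$. This can be done greedily because $2hM<k$. Let
\[
P:=\bigcup_bP_b,\qquad D:=[d]\setminus P,\qquad\alpha:=\kappa/|D| .
\]
For $i\in P_b$, the input value $\pi_i(\vt):=t_b/w_{i,b}$ places coordinate $i$ exactly at threshold $b$. We count it as lying half above that threshold, and define
\[
\Pin(\vt):=\sum_{b\in B}\ \sum_{i\in P_b}\big\{\vc\in\chi_{\vt}(\pi_i(\vt)\vw_i):c_b=1/2\big\}.
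\]

\noindent\textbf{Anchors.} By a \emph{box} we mean a set $E=U[-1,1]^h$, where $U\in\R^{h\times h}$ may be singular. Consider the sets
\begin{equation}
\label{eq:range2}
\{i:\Gamma_i(\vt)\not\subset E\},\qquad\vt\in\R^B,\quad E\text{ a box}.
\end{equation}

\begin{lem}
\label{lem:ranges}
The family \eqref{eq:range2} has VC dimension at most $(2h)^C$. In both network models, so does the family of index sets defined by \eqref{eq:range1}, as $\vxi$, $s$ and (when present) $\vt$ vary.
\end{lem}

This is proved in Appendix~\ref{app:vc}. In both models $\alpha\ge\Delta/(48hd)$. By the sampling theorem, we can thus fix a set $A\subset D$ of size $\min\{m,|D|\}$ in which every set \eqref{eq:range2} has the same density as in $D$, up to $\alpha/2$. The sets $P$ and $A$ do not depend on the input.

We call $\vmu\in\R^h$ an \emph{anchor} for $\vt$ if there are a box $E$ and a set $I\subset A$ with $|I|\le N$ such that
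\begin{equation}
\label{eq:anchor}
\vmu+qE\subset\sum_{i\in I}\Gamma_i(\vt),\qquad\Gamma_i(\vt)\subset E\ \text{ for all }i\in A\setminus I .
\end{equation}

\begin{lem}
\label{lem:anchor}
Every $\vt$ has an anchor.
\end{lem}

\noindent\textbf{Output sets.} Let $Z(\vx,F,\beta,\rho)$ consist of all vectors
\begin{equation}
\label{eq:tau}
\vtau=o(\vt)+\vz+\sum_{i\in P}\phi_{\vt}(\pi_i(\vt)\vw_i)+\vmu
\end{equation}
for which $\vt\in\R^B$, $(\vz,\vc)\in\mR_{\vt}(\vx,F,\beta,\rho)$, $\vk-\vc\in\Pin(\vt)$, and $\vmu$ is an anchor for $\vt$.

\begin{lem}
\label{lem:nonempty}
For every $\vx$, the set $Z(\vx,D,5\alpha,\rho_0)$ is nonempty.
\end{lem}

\begin{lem}
\label{lem:round}
For every $\vx$ and $\rho$, we have $Z(\vx,D,\alpha,\rho)\subset T_W(\mB(\vx,\rho+q+|P|))$.
\end{lem}

Lemmas~\ref{lem:anchor}--\ref{lem:round} are proved in Appendices~\ref{app:anchor}--\ref{app:round}. By the last two and \eqref{eq:budget}, every $\vx$ has some $\vx'\in\mB(\vx,\Delta)$ with $T_W(\vx')\in Z(\vx,D,5\alpha,\rho_0)$. Let $\Pi_W(\vx)$ be such a point. The relation between $\vx$ and $\vx'$ is semialgebraic, so $\Pi_W$ can be chosen semialgebraic, and hence Borel \cite[Chapter~6]{vdd}. Finally, put
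\[
Z_S(\vx):=Z(\vx,S,3\alpha,\rho_0+r).
\]

\subsection{From the Construction to Generalization}

\begin{prop}
\label{prop:sandwich}
In both constructions, for every $W$, $\vx$ and $r$, the inclusions \eqref{eq:sandwich} hold with probability at least $3/4$ over $S$.
\end{prop}

\begin{proof}
Consider truncated networks first. By Lemma~\ref{lem:ranges} and the sampling theorem, with probability at least $3/4$ we have $|\nu_S-\nu_{[d]}|\le\alpha$ for all $\vt,\vxi,s$ at once. Moreover $|\nu_{[d]}-\nu_D|\le|P|/d\le\alpha$. Parts (b) and (c) of Lemma~\ref{lem:core} then apply for every $\vt$, so they carry over to the sets $Z$. Write $\rho=\rho_0+r$. For every $\vx'\in\mB(\vx,r)$,
\[
T_W(\Pi_W(\vx'))\in Z(\vx',D,5\alpha,\rho_0)\subset Z(\vx,D,5\alpha,\rho)\subset Z(\vx,S,3\alpha,\rho)\subset Z(\vx,D,\alpha,\rho).
\]
The last set lies in $T_W(\mB(\vx,r+\Delta))$ by Lemma~\ref{lem:round} and \eqref{eq:budget}.

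For ordinary networks, $|\nu_S-\nu_D|\le\alpha$ with probability at least $3/4$. On this event, Lemmas~\ref{lem:core} and~\ref{lem:prune} give
\[
W\Pi_W(\vx')\in\mR(\vx,D,2\alpha,\rho)\subset\mR(\vx,S,\alpha,\rho)\subset\mR(\vx,D,0,\rho)\subset T_W(\mB(\vx,r+\Delta)).\qedhere
\]
\end{proof}

\begin{prop}
\label{prop:vc}
In both constructions, for each fixed $S$ and $r$, the functions
\[
\ell^S_f(\vx,y):=\one{\exists\vtau\in Z_S(\vx):g(\vtau)\ne y},\qquad f=g\circ T_W,
\]
form a class of VC dimension at most $\Lambda^C(d_\Delta+p)$.
\end{prop}

Proposition~\ref{prop:vc} is proved in Appendix~\ref{app:vc}. Theorems~\ref{thm:trunc} and~\ref{thm:relu} follow from the two propositions by averaging over $S$ (Appendix~\ref{app:main}). Theorems~\ref{thm:linear} and~\ref{thm:lower} are proved in Appendices~\ref{app:linear} and~\ref{app:lower}.

\section{Conclusion}

Training against $\Delta$ additional corrupted coordinates replaces the input dimension by $\min\{d,(d/\Delta)^2\}$ in the sample complexity of robust learning. This holds for truncated and ordinary networks with unrestricted weights, and no learning rule can improve the dependence by more than logarithmic factors. For truncated networks, the gain requires an input filter. The optimal dependence on the width, and the existence of an efficient filter for truncated networks, remain open.

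\appendix

\section{Proofs of Lemmas~\ref{lem:core} and~\ref{lem:prune}}
\label{app:core}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
(a) Fix $\vxi$ and let $\eta_i:=\sigma_{K_i}(\vxi)-\sigma_O(\vxi)\ge0$. The integral $\int_0^\infty(\#\{i\in D:\eta_i>s\}-j)_+\,ds$ is the sum of all but the $j$ largest $\eta_i$. So $|D|$ times the right side of the inequality in \eqref{eq:core} equals
\[
\min_{J\subset D,\ |J|\le j}\Big(\sum_{i\in D\setminus J}\sigma_{K_i}(\vxi)+|J|\,\sigma_O(\vxi)\Big).
\]
A compact convex set is determined by its support function, and therefore
\[
|D|\,\mK(\vx,D,\alpha)=\bigcap_{J\subset D,\ |J|\le j}\Big(\sum_{i\in D\setminus J}K_i+|J|\,O\Big).
\]
This gives the ``only if'' direction. Conversely, lowering the flag of a point of $K_i$ toward zero keeps it in $K_i$. In \eqref{eq:decomp} we can thus arrange that $\sum_ie_i=(|D|-\rho)_+$ for every $J$. Then $(\vv,(|D|-\rho)_+)$ lies in the intersection, and $\vv\in\mR(\vx,D,\alpha,\rho)$.

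The Shapley--Folkman lemma \cite{starr} states that a point of $\sum_i\conv G_i\subset\R^q$ has a representation in which all but at most $q$ summands lie in their sets $G_i$. Applying it to the indices in $D\setminus J$ gives the last claim.

(b) Take a representation \eqref{eq:decomp} for $\vx'$, and set $e_i=0$ wherever $x_i\ne x'_i$. The points of $K_i$ with flag zero do not depend on $x_i$. So this is a representation for $\vx$, and its cost has grown by at most $r$.

(c) We have $(\nu_F-\alpha-\beta)_+\le(\nu_{F'}-\alpha)_+$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Fix $J$ with $|J|\le2\kappa$. At least $4\kappa-|J\cap I|\ge2|J\setminus I|$ of the spanners are disjoint from $J$. Assign two of them to each $i\in J\setminus I$, using none twice. Since $i\notin I$, every spanner represents $\vw_i$ with coefficients in $[-2,2]$. Hence $x_i\vw_i$ is a combination of the columns of its two spanners with coefficients in $[-1,1]$.

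Define $\vx'$ to equal these coefficients on the assigned spanners, zero on the rest of $I\cup J$, and $\vx$ elsewhere. Then $\vx'\in[-1,1]^d$ vanishes on $J$, and $W\vx'=W\Pi_W(\vx)$. The choice $\vv_i=x'_i\vw_i$ and $e_i=\one{i\notin I\cup J}$ satisfies \eqref{eq:decomp} with cost at most $\rho_0$. This proves the first claim.

For the second claim, apply Lemma~\ref{lem:core}(a) with $J=\emptyset$. Every $\vv_i$ has the form $x'_i\vw_i$ with $x'_i\in[-1,1]$, because segments are convex. For $i\notin X$ we can choose $x_i'$ so that $\one{x'_i\ne x_i}\le1-e_i$. Then $\vv=W\vx'$ and $\|\vx'-\vx\|_0\le\rho+q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:anchor}}
\label{app:anchor}

We run $R:=4h^2q$ rounds on the paths $\Gamma_i(\vt)$, $i\in A$. In round $j$, consider all lists of linearly independent edge vectors taken from distinct paths that have not yet been used. Among the longest such lists, choose one that spans a parallelepiped of largest volume, and mark its paths as used. The list has at most $h$ members and may be empty. Let $E_j$ be the box formed by the combinations of its members with coefficients in $[-1,1]$.

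Let $\vu$ be an edge vector of a path that is still unused after round $j$. It lies in the span of the list, since otherwise the list could be extended. Exchanging $\vu$ for a member of the list multiplies the volume by the absolute value of the corresponding coefficient of $\vu$. By maximality, $\vu\in E_j$. It follows that $E_R\subset hE_j$ for all $j\le R$.

Let $I$ index the used paths, so $|I|\le hR=N$, and put $E:=2hE_R$. An unused path passes through $\bm0$ and has at most $2h$ edges, whose vectors all lie in $E_R$. It is therefore contained in $E$. Let $\vmu$ be the sum of the midpoints of the chosen edges. These edges lie on distinct paths, so
\[
\sum_{i\in I}\Gamma_i(\vt)\ \supset\ \vmu+\frac12\sum_{j=1}^RE_j\ \supset\ \vmu+\frac{R}{2h}E_R\ =\ \vmu+qE .
\]
Thus $\vmu$ is an anchor.\qed

\section{Proof of Lemma~\ref{lem:nonempty}}
\label{app:nonempty}

Let $H(\vt):=\mR_{\vt}(\vx,D,5\alpha,\rho_0)\subset\R^{q-1}$ and
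\[
Y(\vt):=\{\vc:(\vz,\vc)\in H(\vt)\text{ for some }\vz\}+\Pin(\vt)-\vk .
\]
By Lemma~\ref{lem:anchor}, it is enough to find $\vt$ with $\bm0\in Y(\vt)$. Fix $R>\max_{i,b}|w_{i,b}x_i|$ and let $Q:=[-R,R]^B$.

\emph{The sets $Y(\vt)$ are nonempty and convex.} By Lemma~\ref{lem:core}(a), $H(\vt)$ is the intersection, over $|J|\le5\kappa$, of the compact convex sets $H_J(\vt)$ of vectors that have a representation \eqref{eq:decomp} with $\rho=\rho_0$. Given $J_1,\dots,J_q$, choose a point of $O$ for each $i$ in their union, and a point of $\Phi(x_i\vw_i)\times\{1\}$ for every other $i\in D$. The cost is at most $5\kappa q=\rho_0$, so $H_{J_1}(\vt),\dots,H_{J_q}(\vt)$ have a common point. Helly's theorem in $\R^{q-1}$ gives $H(\vt)\ne\emptyset$. The set $\Pin(\vt)$ is nonempty and convex as well.

\emph{The graph of $Y$ over $Q$ is compact.} For $\vt\in Q$, all breakpoints lie in one bounded interval. So in the definition of $G_i$ we may restrict $s$ to a fixed compact interval. The conditions defining $G_i$ are closed in $(\vt,s,\vv,e)$, and hence $\vt\mapsto G_i$ has a compact graph. The same is true of $O$ and $\Pin$. This property is preserved by convex hulls (by Carath\'eodory's theorem), finite sums, closed constraints, intersections and projections.

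\emph{Behavior on the boundary.} Suppose $t_b=R$. A point of $G_i$ with a positive flag has $s=x_i$, and so has $c_b=0$. Therefore $c_b\le1-e$ on all of $K_i$. By \eqref{eq:decomp} and \eqref{eq:budget}, every $\bm y\in Y(\vt)$ satisfies
\[
y_b\le\rho_0+|P|-k_b\le\rho_0+|P|-k<0 .
\]
If $t_b=-R$, then likewise $c_b\ge e$ on $K_i$, and
\[
y_b\ge|D|-\rho_0-k_b\ge k-|P|-\rho_0>0 .
\]

\emph{The fixed point.} Kakutani's theorem states that a set-valued self-map of a compact convex subset of a Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex. Apply it on $Q\times[-d,d]^B$ to
\[
(\vt,\bm y)\mapsto\{\mathrm{proj}_Q(\vt+\bm y)\}\times Y(\vt),
\]
where $\mathrm{proj}_Q$ is the nearest-point projection. At a fixed point, $y_b>0$ would force $t_b=R$, and $y_b<0$ would force $t_b=-R$. Both contradict the boundary behavior. Hence $\bm0=\bm y\in Y(\vt)$.\qed

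\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}

Let $\vtau\in Z(\vx,D,\alpha,\rho)$, with $\vt,\vz,\vc,\vmu$ as in \eqref{eq:tau} and $I,E$ as in \eqref{eq:anchor}. Put
\[
J:=I\cup\{i\in D:\Gamma_i(\vt)\not\subset E\}.
\]
We claim that $|J|\le\kappa$. If $A=D$, then $J=I$ and $|J|\le N$. Otherwise $|A|=m<d$, and so $m\ge4N/\alpha$ when $C_0$ is large. At most $N$ indices in $A$ have $\Gamma_i(\vt)\not\subset E$. The choice of $A$ then gives
\[
|J|\le N+|D|\,(N/m+\alpha/2)\le\kappa/4+\kappa/4+\kappa/2=\kappa .
\]

Apply Lemma~\ref{lem:core}(a) to $(\vz,\vc)$ with this $J$. We obtain summands $(\vz_i,\vc_i,e_i)$, $i\in D$, and an exceptional set $X\subset D\setminus J$ with $|X|\le q$. For $i\in J$ we have $\vz_i=\bm0$, $\vc_i\in\chi_{\vt}(\bm0)$ and $e_i=0$. For $i\in X$ we have $\vz_i\in\conv\Gamma_i(\vt)\subset E$. Define $\vx'$ as follows.
\begin{itemize}
\item For $i\in D\setminus(J\cup X)$, let $x'_i$ be a value $s$ that witnesses $(\vz_i,\vc_i,e_i)\in G_i$.
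\item For $i\in X\cup(J\setminus I)$, let $x'_i:=0$.
\item For $i\in P$, let $x'_i:=\pi_i(\vt)$.
\item Choose $(x'_i)_{i\in I}$ so that $\sum_{i\in I}\phi_{\vt}(x'_i\vw_i)=\vmu+\sum_{i\in X}\vz_i$. This is possible by \eqref{eq:anchor}, since the right side lies in $\vmu+qE$.
\end{itemize}
By construction, $o(\vt)+\sum_{i=1}^d\phi_{\vt}(x'_i\vw_i)=\vtau$. Also $\one{x'_i\ne x_i}\le1-e_i$ for $i\in D\setminus X$, and so $\|\vx'-\vx\|_0\le\rho+q+|P|$.

It remains to verify \eqref{eq:valid} for $\vx'$. Write $\vk-\vc=\sum_{i\in P}\vc_i$ as in the definition of $\Pin(\vt)$. Then $\sum_{i=1}^d\vc_i=\vk$, and every $\vc_i$ lies in $[0,1]^B$. Outside $I\cup X$, a set of at most $N+q=M/2$ indices, we have $\vc_i\in\chi_{\vt}(x'_i\vw_i)$. This means that
\[
\one{w_{i,b}x'_i>t_b}\le c_{i,b}\le\one{w_{i,b}x'_i\ge t_b}\qquad\text{for all }b\in B .
\]
Fix $b$. For the $M$ indices in $P_b$, both inequalities hold with a gap of $1/2$. For the indices in $I\cup X$, each fails by at most $1$. Summing over $i$ gives \eqref{eq:valid}. By \eqref{eq:additive}, $T_W(\vx')=\vtau$.\qed

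\section{Proofs of Lemma~\ref{lem:ranges} and Proposition~\ref{prop:vc}}
\label{app:vc}

As in the coding argument of \cite{dhp}, we describe a loss by finitely many signs. Here the signs are chosen adaptively, as in \cite{bmm}, and we must also allow quantifiers.

Say that a condition on a real vector has \emph{level} $\lambda\ge2$ if it is decided by a tree of depth at most $\lambda$ of the following kind. Each node evaluates the signs, in $\{-,0,+\}$, of at most $2^\lambda$ real polynomials of degree at most $2^\lambda$, and branches on the result. We use two published facts about $s\ge2$ polynomials of degree at most $\vartheta\ge2$ in $\ell$ real variables.
\begin{itemize}
\item (Warren's bound, see \cite{gj}.) If $s\ge\ell$, the polynomials take at most $(C\vartheta s/\ell)^\ell$ sign vectors.
\item (Renegar \cite[Theorem~1.1]{renegar}.) Whether they take a given sign vector can be decided from their coefficients, using additions, subtractions, multiplications and comparisons, in parallel time $(\ell\log(s\vartheta))^{O(1)}$ on $(s\vartheta)^{O(\ell)}$ processors.
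\end{itemize}

\begin{lem}
\label{lem:level}
\leavevmode
\begin{enumerate}
\item[(a)] A Boolean combination of at most $2^\lambda$ conditions of level $\lambda$ has level $2\lambda$.
\item[(b)] If $Q(\bm\omega,\vv)$ has level $\lambda$ and $\vv$ has at most $\lambda$ coordinates, then $\exists\vv\,Q$ and $\forall\vv\,Q$ have level $\lambda^C$.
\item[(c)] If $Q_\zeta(\bm\omega)$ has level $\lambda$ for every $\zeta$, then the sets $\{\zeta:Q_\zeta(\bm\omega)\}$, $\bm\omega\in\R^\ell$, form a family of VC dimension at most $C\ell\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Run the trees in parallel.

(b) View each polynomial of the tree as a polynomial in $\vv$ whose coefficients are polynomials in $\bm\omega$. In Renegar's algorithm, once the outcomes of the earlier comparisons are fixed, the numbers compared next are polynomials in $\bm\omega$. Their degrees at most double in each parallel step. So the solvability in $\vv$ of any fixed system of at most $\lambda2^\lambda$ sign conditions from the tree has level $\lambda^{O(1)}$ as a condition on $\bm\omega$.

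For fixed $\bm\omega$, call a node reachable if some $\vv$ leads to it. By Warren's bound, a node has at most $2^{O(\lambda^2)}$ reachable children. Hence at most $2^{O(\lambda^3)}$ nodes are reachable. We determine them one depth at a time. At each reachable node, arrange its polynomials in dyadic groups of sizes $1,2,4,\dots$, and list for each group the sign vectors that are compatible with the path to the node. For a single polynomial, test its three signs. For a larger group, test in parallel all concatenations of the vectors listed for its two halves. In total there are $O(\lambda^2)$ stages, each with $2^{O(\lambda^3)}$ parallel solvability tests. The resulting procedure has level $\lambda^{O(1)}$, and the set of reachable leaves decides both quantified conditions.

(c) Take $n\ge\ell$ values of $\zeta$, and run their trees in parallel. By Warren's bound, each round splits each cell of the current partition of $\R^\ell$ into at most $(C4^\lambda n/\ell)^\ell$ cells. If the $n$ values are shattered, then $2^n\le(C4^\lambda n/\ell)^{\ell\lambda}$. This gives $n\le C\ell\lambda^2$.
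\end{proof}

\noindent\textbf{Evaluating the support functions.} In the truncated model, write $\vxi=(\vxi',\vxi'',\xi_0)$. Then $\sigma_{K_i}(\vxi)$ is the maximum over $s\in\R$ of
\[
\langle\vxi',\phi_{\vt}(s\vw_i)\rangle+\sigma_{\chi_{\vt}(s\vw_i)}(\vxi'')+(\xi_0)_+\one{s=x_i}.
\]
Call $0$, $x_i$ and the numbers $t_b/w_{i,b}$ with $w_{i,b}\ne0$ the \emph{candidates}. The displayed function is upper semicontinuous, affine between consecutive candidates, and constant beyond the extreme ones. Its maximum is thus attained at one of the at most $2h+2$ candidates.

One round of $O(h^2)$ sign tests of bounded degree expresses $\sigma_O(\vxi)$, and the value at each candidate, as a rational function of bounded degree in $(\vw_i,\vt,\vxi)$. The denominators are $1$ or $w_{i,b}$, and their signs are known. A second such round finds the best candidate. In the ordinary model the same holds, with the candidates $-1$, $1$ and $x_i$.

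\begin{proof}[Proof of Lemma~\ref{lem:ranges}]
By the preceding discussion, condition \eqref{eq:range1} has level $O(\log(2h))$ in its $O(h)$ parameters. The inclusion $\Gamma_i(\vt)\subset U[-1,1]^h$ says that
\begin{equation}
\label{eq:inclusion}
\forall s\ \exists\vv\in[-1,1]^h:\ \phi_{\vt}(s\vw_i)=U\vv .
\end{equation}
By Lemma~\ref{lem:level}(b), this has level $(2h)^{O(1)}$ as a condition on $(\vw_i,\vt,U)$. The family \eqref{eq:range2} has $O(h^2)$ parameters $(\vt,U)$. Lemma~\ref{lem:level}(c) now gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
Consider the truncated model. The function $\ell_f^S$ is determined by the parameters of $g$ and by three lists of columns: those indexed by $S$, by $A$, and by the sets $P_b$. The positions of $A$ and $P$ in $[d]$ are irrelevant, because $\vx$ is read only on the fixed set $S$. The numbers $d,k,r,|D|,\alpha$ are the same for all $f$ and enter only as coefficients. Treating the three lists as independent parameters can only enlarge the class. So we have a parameter vector $\bm\omega$ of length at most
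\[
h(2m+2hM)+p\le(2h)^Cd_\Delta+p .
\]

Fix $(\vx,y)$. The condition $\ell^S_f(\vx,y)=1$ asserts the existence of $\vtau$, $\vt$, $\vz$, $\vc$, $e$, $\vmu$, $U$ and $(\pi_i,\vc_i)_{i\in P}$, which make up $O(h^6)$ real variables, subject to the following four conditions.
\begin{enumerate}
\item The point $(\vz/|D|,\vc/|D|,e)$ satisfies the inequality defining $\mK(\vx,S,3\alpha)$ for all $\vxi$. For given $\vxi$, two rounds evaluate all $m$ support functions, and a third sorts them. The integral in \eqref{eq:core} is a fixed linear combination of the sorted differences $\sigma_{K_i}(\vxi)-\sigma_O(\vxi)$. After clearing denominators, a fourth round tests one polynomial of degree $O(m)$. So the inequality has level $O(\log(2hm))$ before $\vxi$ is quantified.
\item Equation \eqref{eq:tau}, the cost bound on $e$, and the conditions defining $\pi_i$ and $\vk-\vc\in\Pin(\vt)$ hold. These have level $(2h)^{O(1)}$.
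\item For one of at most $(m+1)^N$ sets $I\subset A$, condition \eqref{eq:inclusion} holds for each $i\in A\setminus I$, and
\[
\forall\vv\in[-q,q]^h\ \exists(s_i)_{i\in I}:\ \vmu+U\vv=\sum_{i\in I}\phi_{\vt}(s_i\vw_i).
\]
\item We have $g(\vtau)\ne y$. Evaluating the layers one at a time gives level $O(L+\log(2p))$.
\end{enumerate}
A bounded number of applications of Lemma~\ref{lem:level}(a) and (b) shows that the whole condition on $\bm\omega$ has level $\Lambda^{O(1)}$. Lemma~\ref{lem:level}(c) gives the bound. The ordinary model is the same, without thresholds, pins or anchors.
\end{proof}

\section{Proofs of Theorems~\ref{thm:trunc} and~\ref{thm:relu}}
\label{app:main}

\begin{lem}
\label{lem:average}
Let $\ell_f^-$, $\ell_f^+$ and $\ell_f^S$ be $\{0,1\}$-valued functions of $(\vx,y)$, indexed by $f$. Here $S$ is a random object with finitely many values, whose law does not depend on $f$ or $(\vx,y)$. Suppose that each class $\{\ell^S_f\}_f$ has VC dimension at most $V$. Suppose also that for every $f$ and $(\vx,y)$, we have $\ell_f^-\le\ell_f^S\le\ell_f^+$ at $(\vx,y)$ with probability at least $3/4$ over $S$. Then, with probability at least $1-\delta$, for all $f$,
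\[
\E_{\mD}\,\ell_f^-\le\widehat{\E}_n\,\ell_f^++C\sqrt{\frac{V+\log(2/\delta)}{n}},
\]
where $\widehat{\E}_n$ denotes the sample average.
\end{lem}

\begin{proof}
Let $\psi(s):=\min\{1,(2s-1/2)_+\}$ and $\bar\ell_f:=\psi(\E_S\,\ell^S_f)$. Where $\ell^-_f=1$ we have $\E_S\,\ell^S_f\ge3/4$, and where $\ell_f^+=0$ we have $\E_S\,\ell_f^S\le1/4$. Hence $\ell^-_f\le\bar\ell_f\le\ell^+_f$.

Each class $\{\ell_f^S\}_f$ has Rademacher complexity at most $C\sqrt{V/n}$. The class of averages $\E_S\,\ell_f^S$ obeys the same bound, since a supremum of averages is at most the average of the suprema. By contraction, applying the $2$-Lipschitz function $\psi$ costs a constant factor. The Rademacher generalization bound for the $[0,1]$-valued class $\{\bar\ell_f\}_f$ finishes the proof. These three standard facts can be found in \cite[Section~3]{bbl}.
\end{proof}

Take $\ell^-_f=\tell_r(f\circ\Pi_W;\cdot)$ and $\ell^+_f=\tell_{r+\Delta}(f;\cdot)$. Propositions~\ref{prop:sandwich} and~\ref{prop:vc} give the hypotheses of Lemma~\ref{lem:average} with $V=\Lambda^C(d_\Delta+p)$, and \eqref{eq:main} follows in both models. The stated properties of the two filters were established in Sections~\ref{sec:ordinary} and~\ref{sec:truncated}.\qed

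\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

Given $\vw$ and $(\vx,y)$, let $u_i:=yw_ix_i$. Write $s\succ0$ to mean $s\ge0$ if $y=1$, and $s>0$ if $y=-1$. We use the following consequence of \cite[Lemmas~2, 4 and~5]{dhp}. The condition
\begin{equation}
\label{eq:linear}
u_{(1)}+\dots+u_{(d-2k)}\succ0
\end{equation}
implies $\tell_k(\mC^{(k)}_{\vw};\vx,y)=0$. The converse holds if $\vw=\bm0$ or if $\vw$ has more than $k$ nonzero entries. Every other $\vw$ defines the same classifier as $\bm0$, so for the generalization bound we may restrict to these two cases.

Let $\gamma_0:=\Delta/d$ and $\beta:=1-2k/d$. Let $S$ be a random subset of $[d]$ of size $m:=\min\{d,\lceil C/\gamma_0^2\rceil\}$. Let $Q$ and $Q_S$ be the quantile functions of the lists $(u_i)_{i\in[d]}$ and $(u_i)_{i\in S}$. By the sampling theorem for half-lines, with probability at least $3/4$ the two distribution functions differ by at most $\gamma_0/2$. On this event, since $\beta+\gamma_0\le1$,
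\[
\int_0^\beta Q\ \le\ \int_{\gamma_0/2}^{\beta+\gamma_0/2}Q_S\ \le\ \int_{\gamma_0}^{\beta+\gamma_0}Q=\frac1d\sum_{i=\Delta+1}^{d-2k+\Delta}u_{(i)} .
\]
The left side is $1/d$ times the sum in \eqref{eq:linear}. After $r=k-\Delta$ entries of $\vu$ are changed, the $i$th smallest entry is at least $u_{(i-r)}$ for $i>r$. So the right side is at most $y\langle\vw,\vx'\rangle_k/d$ for every $\vx'\in\mB(\vx,r)$. Define $\ell^S_{\vw}(\vx,y)$ to be $0$ if the middle integral is $\succ0$, and $1$ otherwise. Then $\tell_{k-\Delta}\le\ell^S_{\vw}\le\tell_k$ on our event.

The function $\ell^S_{\vw}$ has the $m$ parameters $(w_i)_{i\in S}$. On $n\ge m$ examples, at most $nm^2$ linear tests determine all the orderings. Given their outcomes, $n$ further linear tests determine the losses. By Warren's bound there are at most $(Cn)^{2m}$ loss patterns, so the VC dimension is $O(m\log(2m))$. Since $m=O(d_\Delta)$, Lemma~\ref{lem:average} gives the stated inequality.

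For the algorithm, note that
\[
u_{(1)}+\dots+u_{(d-2k)}=\max_{t\in\R}\Big((d-2k)t-\sum_{i=1}^d(t-u_i)_+\Big).
\]
Thus imposing \eqref{eq:linear} on a given set of examples is a linear feasibility problem of polynomial size, as in learning under feature deletion \cite{gr}. By homogeneity, each constraint ``$>0$'' may be replaced by ``$\ge1$''. Solve this problem for all $2^n$ subsets of the sample, and return a solution for a largest feasible subset. By the first paragraph, the result minimizes $\emp(\cdot,k)$. For $\Delta\ge\gamma d$ it suffices to take $n=O((\gamma^{-2}\log(2/\gamma)+\log(2/\delta))/\epsilon^2)$, which does not depend on $d$. Exhaustive search plays a similar role for Euclidean margins in \cite{bds}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[Proof of part (a)]
Let $r:=k-\Delta$, $d':=d-2r\ge d/2$ and $m:=\max\{1,\lfloor d_\Delta/300\rfloor\}$. We first find $\va_1,\dots,\va_m\in\{\pm1\}^{d'}$ such that
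\begin{equation}
\label{eq:shatter}
\text{for every }\bm s\in\{\pm1\}^m\text{ there is }\vv\in[-1,1]^{d'}\text{ with }s_j\langle\vv,\va_j\rangle>2\Delta\text{ for all }j .
\end{equation}
If $m=1$, the all-ones vector works, because $d'>2\Delta$. Otherwise, we use the standard random embedding of $\ell_2$ into $\ell_1$, and choose all entries independently and uniformly. For a unit vector $\bm\lambda$, Khintchine's inequality gives $\E\|\sum_j\lambda_j\va_j\|_1\ge d'/\sqrt3$. By symmetrization and contraction, the largest shortfall of this norm below its mean, over all unit $\bm\lambda$, has expectation at most $2\sqrt{md'}\le d'/4$. So some choice satisfies $\|\sum_j\lambda_j\va_j\|_1\ge d'\|\bm\lambda\|_2/4$ for all $\bm\lambda$. By the minimax theorem,
\[
\max_{\vv\in[-1,1]^{d'}}\min_js_j\langle\vv,\va_j\rangle=\min_{\lambda_j\ge0,\ \sum_j\lambda_j=1}\Big\|\sum_j\lambda_js_j\va_j\Big\|_1\ge\frac{d}{8\sqrt m}>2\Delta .
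\]

Let $\beta:=10\epsilon\le1/2$. Under $\mD_{\bm s}$, draw $j$ uniformly from $[m]$, set $y=s_j$ with probability $(1+\beta)/2$ and $y=-s_j$ otherwise, and let $\vx=(\va_j,y\bm1_{2r})$. Take $\vw=(\vv,\bm1_{2r})$, with $\vv$ from \eqref{eq:shatter}. When $y=s_j$, the numbers $yw_ix_i$ lie in $[-1,1]$ and their sum exceeds $2k$. So \eqref{eq:linear} holds. The linear classifier with weights $\vw$ also withstands $k$ changes within $[-1,1]$. In both models, the best error at budget $k$ is therefore at most $(1-\beta)/2$.

The point $\vx_j^\circ:=(\va_j,\bm1_r,-\bm1_r)$ is within distance $r$ of the $j$th example for either label. Hence every classifier satisfies
\[
\mathcal L_{\mD_{\bm s}}(\mC,r)\ge\frac{1-\beta}2+\beta\,\theta,\qquad\theta:=\frac1m\#\{j:\mC(\vx_j^\circ)\ne s_j\}.
\]
A successful rule has $\theta\le0.1$ with probability at least $3/4$, so $\E\theta\le0.35$ for every $\bm s$.

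If two sign vectors differ in one entry, the Kullback--Leibler divergence between the corresponding laws of the sample is $\frac nm\beta\log\frac{1+\beta}{1-\beta}\le3n\beta^2/m$. For $n\le m/(150\beta^2)$, Pinsker's inequality bounds their total variation distance by $0.1$. With $\bm s$ uniform, each $s_j$ is then guessed wrongly with probability at least $0.45$, so $\E\theta\ge0.45$. This contradiction shows that $n>m/(150\beta^2)\ge c\,d_\Delta/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $m:=\lceil d/2\rceil$. Choose disjoint blocks of coordinates $Q_1,Q_2,H,J$, of sizes $k+1$, $k+1$, $2k$ and $m+r$. For $z\in(0,1)$, let $\vx_z$ equal $z$ on $Q_1$, $1-z$ on $Q_2$, $1$ on $H$, and $0$ elsewhere. Consider any $\vx'\in\mB(\vx_z,k)$.

Let $T_1$ and $T_2$ be the truncated neurons whose weight vectors are the indicators of $Q_1$ and $Q_2$. At most $k+1$ summands of $T_1$ are positive, and at most $k$ exceed $z$. So $T_1(\vx')\le z$, and likewise $T_2(\vx')\le1-z$. Equality holds if $Q_1$ and $Q_2$ are untouched.

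For $\vv\in\R^J$, let $N_{\vv}$ be the truncated neuron with weights $1$ on $H$, $\vv$ on $J$, and $0$ elsewhere. Among its summands at $\vx'$, at most $k$ exceed $1$, at least $k$ equal $1$, at most $k$ are negative, and at most $3k$ are positive. So the thresholds $0$ and $1$ satisfy \eqref{eq:valid}. With $\clip(s):=\min\{1,s_+\}$, equation \eqref{eq:additive} gives
\[
N_{\vv}(\vx')-N_0(\vx')=\sum_{i\in J}\clip(v_ix'_i),
\]
where a scalar subscript denotes a constant vector.

For $\vv\in[0,1]^J$, let $f_{\vv}$ have the seven neurons $T_1,T_2,N_0,N_{1/2},N_1,N_2,N_{\vv}$ and the head
\[
\sgn\big(-|T_1+T_2-1|-|N_2-N_1|-|2N_{1/2}-N_1-N_0|-|N_{\vv}-N_0-T_1|\big),
\]
which uses eight ReLU units. The output is $+1$ exactly when all four terms vanish. The first term then forces $T_1=z$. The functions $\clip(2s)-\clip(s)$ and $2\clip(s/2)-\clip(s)$ are nonnegative, and both vanish exactly when $s\le0$ or $s=1$. So the second and third terms force each $x'_i$, $i\in J$, to be nonpositive or equal to $1$. The fourth term then says that $z$ is a subset sum of the entries of $\vv$.

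Give every $\vx_z$ the label $-1$. If $z$ is not a subset sum of $\vv$, then $f_{\vv}$ is correct on all of $\mB(\vx_z,k)$. If $z$ is a sum of at most $r$ entries of $\vv$, then setting those coordinates to $1$ is a successful attack of budget $r$.

Choose $a_1,\dots,a_m\in(1/2,1)$ and $b_1,\dots,b_r\in(0,1/(2r))$, all linearly independent over $\mathbb Q$. Let $\mD$ be uniform on the $mr$ examples with $z=a_j-b_l$. For $U\subset[m]\times[r]$, let $\vv(U)$ have the entries
\[
b_1,\dots,b_r\qquad\text{and}\qquad a_j-\sum_{l:(j,l)\in U}b_l\quad(j\in[m]).
\]
A subset sum equal to $a_j-b_l$ must use the $j$th entry of the second kind, and no other entry of that kind. Comparing coefficients of $b_l$ then shows that $(j,l)\in U$. Conversely, if $(j,l)\in U$, then $a_j-b_l$ is the sum of that entry and at most $r-1$ of the numbers $b_{l'}$.

Hence $f_{\vv(U)}$ is robust at budget $k$ on the examples outside $U$, and fails at budget $r$ on those in $U$. The choice $U=\emptyset$ has robust error zero. Given a sample of size $n\le dr/4\le mr/2$, let $U$ be the set of examples that were not seen. Then $\emp(f_{\vv(U)},k)=0$ and $\err(f_{\vv(U)},r)\ge1/2$.
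\end{proof}

\end{document}
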